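# HOW FAST MUST HATHAWAY'S CONSTRAINT VANISH? NORMAL MIXTURES FITTED TO HEAVY-TAILED DATA

Claude

*Autonomous unpublished manuscript*

Hathaway's constraint bounds the ratios of the standard deviations in a normal mixture from below by a number $c_n$. Earlier work asks how fast $c_n$ may decrease. We ask how fast it must. Let $p_n$ components be fitted by constrained maximum likelihood to an i.i.d. sample from a bounded univariate density, with $p_n\log(n/c_n)=o(n/\log^3n)$, and let $0<\alpha<2$. The fitted density is strongly consistent for every such law with a finite $\alpha$th moment if and only if $r_n=p_n-\log^*n\to\infty$ and $c_n=O(r_n^{1/\alpha+1/2}n^{1/2-1/\alpha})$. For densities with power tails of index $\alpha$, and $p_n/\log^2n\to\infty$, we also determine the fit on both sides of the threshold and in the critical window. In that window the constraint acts as an inverse-variance penalty, whose weight is $c_n^2$ times the $p_n$-means distortion of the sample. For Cauchy data and a fixed constraint, the threshold is $n^{1/3}$ components.

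*AMS Subject Classifications.* Primary 62G07; secondary 62G20, 62H30.

*Keywords and phrases.* Constrained maximum likelihood, infinite variance, $k$-means, normal mixture, strong consistency.

## 1. Introduction.

Write $\varphi(x;\theta,\sigma^2)$ for the $N(\theta,\sigma^2)$ density, and consider the mixtures

$$f(x;G)=\sum_{j=1}^p\pi_j\varphi(x;\theta_j,\sigma_j^2),$$

where $G$ collects the weights, means and standard deviations. The log-likelihood $l_n(G)=\sum_{i\le n}\log f(X_i;G)$ is unbounded. Hathaway (1985) therefore maximized it over

$$\Gamma(p,c)=\{G:\ \min_{i,j}\sigma_i/\sigma_j\ge c\},\qquad 0<c\le1 .$$

We denote by $\hat G_n$ any maximizer over $\Gamma(p_n,c_n)$, and by $\hat f_n$ its density.

Hathaway asked whether $c$ may tend to zero with $n$. For a correctly specified mixture, Tan, Chen and Zhang (2007) proved strong consistency with $c_n=\exp(-k\log^2n)$. Tanaka (2009), building on Tanaka and Takemura (2006), allowed $c_n=\exp(-n^d)$ with $d<1$. In that setting a slow decrease does no harm, because the true parameter is eventually feasible.

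Normal mixtures are also routinely fitted to data that do not come from one. García-Escudero et al. (2015) and Coretto and Hennig (2025) proved that, for fixed $p$ and $c$, the estimator converges to its population version. For normal components these results assume a finite second moment. Without it, every finite normal mixture has expected log-likelihood $-\infty$, and Kullback–Leibler approximation is impossible (Nguyen, 2026). Thus the usual route to consistency of a mixture sieve, as in Genovese and Wasserman (2000), is closed as well.

With heavy tails, a slow decrease is no longer harmless. Remote observations demand a wide component, and the constraint passes part of that width on to every other component. This suggests two questions.

1. Given $p_n$, how fast must $c_n$ decrease for $\hat f_n$ to be consistent?
2. What does $\hat f_n$ estimate when $c_n$ decreases more slowly?

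We study them for an i.i.d. sample from a bounded density $f_0$ with a moment of some positive order. To exclude overfitting, we assume that

$$p_n\log(n/c_n)=o(n/\log^3n).\tag{1}$$

The answers involve the $k$-means distortion

$$Q_n(k)=\min_{|A|\le k}\frac1n\sum_{i=1}^n d(X_i,A)^2,\qquad d(x,A)=\min_{a\in A}|x-a| .$$

They also involve $\log^*t$, the number of logarithms needed to bring $t$ to a value at most 1.

Put $\kappa_n=c_n^2Q_n(p_n)$, and suppose that withholding somewhat more than $\log^*(1/c_n)$ centres does not change its asymptotic behaviour. Theorem 2 then gives three regimes. If $\kappa_n\to0$, the fit is consistent. If $\kappa_n\to\infty$, the fit approaches the single normal law $N(0,\kappa_n)$. If $\kappa_n\to\kappa\in(0,\infty)$, its limit points differ from $f_0$ and are densities $H*\phi_s$ that minimize

$$J_\kappa(H,s)=\int f_0\log\frac{f_0}{H*\phi_s}+\frac{\kappa}{2s^2}.\tag{2}$$

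Here $H$ ranges over probability distributions, $s>0$, and $\phi_s=\varphi(\cdot\,;0,s^2)$.

Theorem 3 gives the exact asymptotics of $\kappa_n$ for power tails of index $\alpha<2$ when $p_n/\log^2n\to\infty$. For fixed $c$, the threshold lies at $n^{(2-\alpha)/(2+\alpha)}$ components. Theorem 4 characterizes, subject to (1), the sequences $(p_n,c_n)$ that are strongly consistent for all bounded densities with a finite $\alpha$th moment. Its negative half covers all local maximizers.

The closest phenomenon known to us is the oversmoothing of likelihood cross-validated kernel estimates under heavy tails (Schuster and Gregory, 1981; Hall, 1987). Hennig (2004) studied the breakdown of mixture estimators under added outliers. Blanchard, Jaffe and Zhivotovskiy (2025) showed that $k$-means with fixed $k$ can be inconsistent under infinite variance. We know of no earlier necessary rate of decrease for Hathaway's constraint.

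Section 2 collects the tools, including a limit theorem for $Q_n$. Section 3 contains the main results and their proofs, and Section 4 discusses the choice of $c_n$.

## 2. Notation and Preliminary Results.

Throughout, $X_1,X_2,\dots$ are i.i.d. with distribution $F$ and density $f_0\le M$, and $E|X_1|^\eta<\infty$ for some $\eta\in(0,1]$. We write $Ph=Eh(X_1)$, $P_nh=n^{-1}\sum_i h(X_i)$ and $R_n(G)=-l_n(G)/n$. The $L^1$ norm is $\|\cdot\|$. Constants $C$ do not depend on $n$ and may change from line to line.

Components of weight zero are discarded, and $\underline\sigma$ and $\bar\sigma$ denote the smallest and largest remaining standard deviations. We put $\varphi_j=\varphi(\cdot\,;\theta_j,\sigma_j^2)$ and $w_j=\pi_j\varphi_j/f(\cdot\,;G)$. The following result of Hathaway (1985) shows that, under (1), $\hat G_n$ almost surely exists for large $n$.

**Theorem 1.** *If the sample has more than $p$ distinct values and $0<c\le1$, then $l_n$ attains its supremum on $\Gamma(p,c)$.*

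Our first lemma plays the part of the counting lemma of Tan, Chen and Zhang (2007).

**Lemma 1.** *Let $\delta_n=2\log^2n/n$. On an event $\Omega_0$ of probability one, the following hold.*

1. *There are $\epsilon_n\to0$ such that, for large $n$ and all $h\ge0$ of finite total variation $v(h)$,*
$$|P_nh-Ph|\le\epsilon_nPh+\delta_nv(h).$$
2. *If continuous functions $h_n$ converge locally uniformly to $h$ and $|h_n(x)|\le C(1+|x|^\eta)$, then $P_nh_n\to Ph$.*

*Proof.* Partition the line into $N=\lfloor n/\log^2n\rfloor$ intervals $I$ of probability $1/N$. Bernstein's inequality and the Borel–Cantelli lemma give $\epsilon_n=\max_I|NP_n(I)-1|\to0$ almost surely. On each interval,

$$|P_n(h1_I)-NP_n(I)P(h1_I)|\le P_n(I)\,\big(\sup_Ih-\inf_Ih\big).$$

Summing over $I$ proves part 1, and in particular $P_n\to P$ weakly. Include in $\Omega_0$ the event that $P_n|x|^\eta\to P|x|^\eta$. Then $|x|^\eta$ is uniformly integrable under the $P_n$, and part 2 follows. □

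**Lemma 2.** *Assume (1). On $\Omega_0$, for large $n$, every local maximizer $G$ of $l_n$ on $\Gamma(p_n,c_n)$ satisfies*

$$P_nw_j=\pi_j,\qquad \sum_j\sigma_j^{-2}P_n[w_j(x-\theta_j)^2]=1,\qquad \bar\sigma^2\ge Q_n(p_n),\tag{3}$$

$$\sigma_j\ge\pi_j^{3/2}/(23M)\quad\text{whenever }\pi_j\ge1/(2p_n),\tag{4}$$

$$P_n\log^+\{f(\cdot\,;G)/K\}\le(2M+1)/K+o(1)\quad\text{for each }K\ge1.\tag{5}$$

*Proof.* The constraint is unaffected by varying the positive weights, or by multiplying all the $\sigma_j$ by a common factor. Differentiating in these directions gives the two equations in (3). The second equation implies the inequality, since $\sum_jw_j=1$.

By (1), $p_n\delta_n\to0$. By Lemma 1, an interval of length $L$ has empirical mass at most $2ML+2\delta_n$. Hence, if $\pi_j\ge1/(2p_n)$, the interval $|x-\theta_j|\le\pi_j/(16M)$ has empirical mass at most $\pi_j/2$. It follows that

$$\sigma_j^2\ge P_n[w_j(x-\theta_j)^2]\ge\pi_j^3/(512M^2),$$

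which gives (4). Applied to the heaviest component, (4) and the constraint give $\log^+f(x;G)\le2\log(n/c_n)$ for all $x$.

Call a component narrow if $\sigma_j<\delta_n$. Let $U$ be the union of the intervals $|x-\theta_j|\le\delta_n\log n$ over the narrow components. Then $P_n(U)\le Cp_n\delta_n\log n$, so by (1) the set $U$ contributes $o(1)$ to (5). Outside $U$, a narrow component has density at most $\delta_n^{-1}\exp(-\frac12\log^2n)\le1$. Any other component has $P_n\varphi_j\le2M+\delta_n/\sigma_j\le2M+1$. The inequality $\log^+y\le y$ now gives (5). □

The next lemma constructs the mixtures with which $\hat G_n$ will be compared. Wide components are a known way to save components in the tails; see Naulet and Rousseau (2016). Here we need to bridge the scales $1$ and $1/c$ with very few of them.

**Lemma 3.** *There is a constant $C_\eta$ such that, with $\omega(y)=\exp\{-C_\eta(1+|y|^\eta)\}$, the following holds. For every $c\in(0,1]$ and every finite set $A\ni0$, there is a normal mixture $h$ with at most $|A|+\log^*(1/c)+1$ components, all with standard deviations in $[1,1/c]$, such that*

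$$h(y)\ge\omega(y)\exp\{-c^2d(y,A)^2/2\}\quad\text{for all }y .$$

*Proof.* Choose $t^*\ge\exp(4/\eta^2)$ so that $(\log t)^{1/\eta}\le t/2$ for $t>t^*$. Put $t_0=1/c$ and $t_{i+1}=(\log t_i)^{1/\eta}$, stopping at the first $m$ with $t_m\le t^*$. For $i<m$, the numbers $z_i=(\eta/2)\log t_i$ satisfy $z_i\ge2/\eta>1$ and

$$z_{i+1}=\tfrac12\log(2z_i/\eta)\le\log z_i .$$

Hence $m\le\log^*(1/c)$.

Let $h_1$ mix the laws $N(0,t_i^2)$, $0\le i\le m$, with weights proportional to $1/t_i$. Note that $\sum_i1/t_i\le2$. For $|y|\le1/c$, take the largest $i$ with $|y|\le t_i$. Then $-\log h_1(y)\le2\log t_i+3$, and either $\log t_i=t_{i+1}^\eta<|y|^\eta$ or $t_i\le t^*$.

Next form $A'$ by keeping only the smallest and largest points of $A$ in each interval $[k,k+1)$, $k\in\mathbb Z$. Then $0\in A'$. If the point of $A$ nearest to $y$ is deleted, then $y$ lies between two retained points of the same interval. Hence $d(y,A')^2\le d(y,A)^2+1$.

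Let $h_2$ mix the laws $N(a,c^{-2})$, $a\in A'$, with weights proportional to $(1+a^2)^{-1}$. The sum of these numbers is at most an absolute constant. The point of $A'$ nearest to $y$ has modulus at most $2|y|$. So, for $|y|>1/c$,

$$-\log h_2(y)\le C+\log(1+4y^2)+\log|y|+c^2d(y,A)^2/2 .$$

Take $h=(h_1+h_2)/2$. □

We need two elementary facts about quantization on the line. The first is a known convexity property (see Aggarwal, Schieber and Tokuyama, 1994). The second uses a companding grid, in the spirit of Pierce's lemma (see Graf and Luschgy, 2000).

**Lemma 4.**

1. *If $0\le m<p$, then $2Q_n(p)\le Q_n(p-m)+Q_n(p+m)$.*
2. *Let $0<\alpha<2$. Suppose that a finite set $\mathcal Y$ has at most $Bt^{-\alpha}$ points outside $[-t,t]$, for each $t\in(0,T]$. Then for every integer $h\ge1$ there is a set $A$ of $2h+1$ points with*
$$\sum_{y\in\mathcal Y,\ |y|\le T}d(y,A)^2\le C_\alpha BT^{2-\alpha}/h^2 .$$

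*Proof.* Merge optimal lists of $p-m$ and $p+m$ centres, keeping repetitions. Sort the result, and split it into the entries of odd rank and those of even rank. The two entries nearest to any $x$ may be taken adjacent, so one lies in each new list. The sum of the squared distances from $x$ to the two lists therefore does not increase. This proves part 1.

For part 2, put $\nu=4/(2-\alpha)$ and $A=\{\pm T(i/h)^\nu:0\le i\le h\}$. Let $\gamma=2-2/\nu$, which exceeds $\alpha$. The mean value theorem gives $d(y,A)^2\le(\nu T/h)^2(|y|/T)^\gamma$ for $|y|\le T$. Finally,

$$\sum_{|y|\le T}(|y|/T)^\gamma\le\int_0^1\gamma u^{\gamma-1}B(uT)^{-\alpha}\,du=\frac{\gamma BT^{-\alpha}}{\gamma-\alpha}.\qquad\square$$

We say that $f_0$ has *power tails of index $\alpha$* if $|x|^{1+\alpha}f_0(x)$ tends to finite limits $a_\pm$ as $x\to\pm\infty$, with $a_++a_->0$. Non-normal stable laws, Student laws and Pareto laws are examples. Put

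$$q_n(k)=n^{2/\alpha-1}k^{-2/\alpha-1}.$$

When $\alpha<2$, the population quantization error is infinite, so the classical $k^{-2}$ law for it does not apply. The next lemma gives a replacement for the sample. Its proof follows the subadditive method of Beardwood, Halton and Hammersley (1959).

**Lemma 5.** *Let $f_0$ have power tails of index $\alpha\in(0,2)$. There is $\Theta\in(0,\infty)$, depending only on $\alpha$ and $a_\pm$, such that $Q_n(k_n)/q_n(k_n)\to\Theta$ almost surely for every nonrandom sequence with $k_n/\log^2n\to\infty$ and $k_n=o(n)$.*

*Proof.* **Step 1.** For a finite set $\mathcal Y$, define

$$W(\mathcal Y)=\min_A\Big\{|A|+\sum_{y\in\mathcal Y}d(y,A)^2\Big\},\qquad W(\emptyset)=0 .$$

This functional is monotone and subadditive, and $W(\mathcal Y)\le|\mathcal Y|$. For disjoint bounded intervals $I_1,\dots,I_K$, adding their endpoints to an optimal $A$ shows that

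$$W(\mathcal Y)\ge\sum_{i\le K}W(\mathcal Y\cap I_i)-2K.\tag{6}$$

If $\mathcal Y$ lies in an interval of length $L$, equally spaced centres give $W(\mathcal Y)\le1+2(|\mathcal Y|L^2)^{1/3}$. If $\mathcal Y$ contains $m$ points at mutual distances greater than 2, then $W(\mathcal Y)\ge m$.

Let $L\psi_L(\rho)$ be the mean of $W$ for a Poisson process of intensity $\rho$ on $[0,L]$. By subadditivity, $\psi_L(\rho)$ has a limit $\psi(\rho)$ as $L\to\infty$. The properties above show that $\psi_L$ and $\psi$ are nondecreasing and 1-Lipschitz, and that

$$(1-e^{-\rho})/3\le\psi(\rho)\le\min(\rho,2\rho^{1/3}).$$

Put $\rho(u)=a_\pm|u|^{-1-\alpha}$ for $\pm u>0$. Since $0<\alpha<2$, the integral $\Psi=\int\psi(\rho(u))\,du$ is positive and finite.

**Step 2.** Fix $\lambda>0$. Put $N=\lambda k_n$, $T=(n/N)^{1/\alpha}$ and $\mathcal Y_n=\{NX_i/T:i\le n\}$. We show that

$$W(\mathcal Y_n)/N\to\Psi\quad\text{a.s.}\tag{7}$$

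Fix $\epsilon\in(0,1)$. By Lemma 1, for large $n$ and all $t\le N/\epsilon$, at most $CN^{1+\alpha}t^{-\alpha}$ points of $\mathcal Y_n$ lie outside $[-t,t]$. Here $C$ does not depend on $\epsilon$. So the part of $\mathcal Y_n$ in $|y|>N/\epsilon$ has $W\le CN\epsilon^\alpha$. By Lemma 4 with $h=\lceil N\epsilon^{(2-\alpha)/3}\rceil$, the part in $|y|<\epsilon N$ has $W\le CN\epsilon^{(2-\alpha)/3}+3$.

For the middle part, first replace the sample size by an independent Poisson variable of mean $\beta n$. The rescaled points then form a Poisson process. Its intensity at $y=Nu$ is $\beta T^{1+\alpha}f_0(Tu)$, which tends to $\beta\rho(u)$ uniformly on $D=\{\epsilon\le|u|\le1/\epsilon\}$.

Cut $ND$ into intervals of length $L$ and two remainders, which almost surely contain $o(N)$ points. The values of $W$ on the intervals are independent and are dominated by Poisson variables of bounded mean. Bernstein's inequality and the Borel–Cantelli lemma show that their sum differs from its mean by $o(N)$ almost surely. By the Lipschitz property, the mean divided by $N$ tends to $\int_D\psi_L(\beta\rho(u))\,du$.

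By (6) and subadditivity, this sum differs from $W$ of the whole middle part by at most $4N/(\epsilon L)+o(N)$. Letting $L\to\infty$, we find that $W/N$ for the middle part tends to $\int_D\psi(\beta\rho(u))\,du$. The actual sample eventually lies between the Poisson samples with any fixed $\beta<1$ and $\beta>1$. Letting $\beta\to1$ and then $\epsilon\to0$ proves (7).

**Step 3.** Put $b=2+2/\alpha$ and $\mu=\lambda^b$. Then (7) reads

$$\min_k\left\{\frac{k}{k_n}+\mu\frac{Q_n(k)}{q_n(k_n)}\right\}\to\Psi\mu^{1/b}.$$

By monotonicity, this holds almost surely for all $\mu>0$ at once. The left side is concave in $\mu$ and the limit is differentiable, so the supergradients converge. A minimizing $k$ therefore satisfies

$$Q_n(k)/q_n(k_n)\to\Psi\lambda^{1-b}/b,\qquad k/k_n\to\Psi\lambda(b-1)/b .$$

Let $\lambda$ approach $b/\{(b-1)\Psi\}$ from each side, and use the monotonicity of $Q_n$. The lemma follows, with $\Theta=\Psi^b(b-1)^{b-1}/b^b$. □

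## 3. Main results.

The first result needs only the standing assumptions on $f_0$. It is a statement about individual sample paths, so the sequences in it may depend on the data.

**Theorem 2.** *Let $f_0$ be bounded, with a finite moment of some positive order. On $\Omega_0$, the following holds along any infinite set of sample sizes. Let $p_n,c_n$ satisfy (1), let the integers $m_n<p_n$ satisfy $m_n-\log^*(1/c_n)\to\infty$, and put*

$$\kappa_n=c_n^2Q_n(p_n),\qquad\kappa_n'=c_n^2Q_n(p_n-m_n).$$

1. *If $\kappa_n'\to0$, then $\|\hat f_n-f_0\|\to0$.*
2. *If $\kappa_n$ and $\kappa_n'$ both tend to $\kappa\in(0,\infty)$, then $\{\hat f_n\}$ is relatively compact in $L^1$. Every limit point is $H*\phi_s$ for a minimizer $(H,s)$ of (2), and none equals $f_0$. For $\kappa$ outside a countable set depending only on $f_0$, the minimizing density is unique.*
3. *If $\kappa_n\to\infty$ and $\kappa_n'/\kappa_n\to1$, then $\|\hat f_n-\varphi(\cdot\,;0,\kappa_n)\|\to0$.*

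*Proof.* We first bound $R_n(\hat G_n)$ from above, and then treat the three cases. Note that $P|\log f_0|<\infty$, because $f_0\le M$ and $-P\log f_0\le-P\log g<\infty$ for the Cauchy density $g$.

**Step 1. An upper bound.** Let $A$ consist of $0$ and an optimal set of $p_n-m_n$ centres. For $s>0$, let $h$ be the mixture that Lemma 3 assigns to $A/s$ and $c_n$. If $H$ has at most $m_n-\log^*(1/c_n)-2$ atoms and $0<\epsilon<1$, then

$$(1-\epsilon)H*\phi_s+\epsilon s^{-1}h(\cdot/s)$$

is the density of a member of $\Gamma(p_n,c_n)$. Therefore

$$R_n(\hat G_n)\le-P_n\log\{(1-\epsilon)H*\phi_s+\epsilon s^{-1}\omega(\cdot/s)\}+\frac{\kappa_n'}{2s^2}.\tag{8}$$

Suppose that $\kappa_n'\to\kappa\in[0,\infty)$. For fixed $s$, $\epsilon$ and finitely supported $H$, Lemma 1 lets us replace $P_n$ by $P$ in the limit. Weak approximation and dominated convergence extend the resulting bound to every $H$. Dropping the term in $\omega$ and letting $\epsilon\to0$, we obtain

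$$\limsup R_n(\hat G_n)\le-P\log f_0+\inf J_\kappa<\infty.\tag{9}$$

**Step 2. Proof of part 1.** Let $H$ mix $F$ and the Cauchy law with weights $1-\epsilon$ and $\epsilon$. For $s\le1$ we have $\epsilon/\{C(1+x^2)\}\le H*\phi_s\le M+1$. As $s\to0$, the density $H*\phi_s$ converges almost everywhere to a limit that is at least $(1-\epsilon)f_0$. Dominated convergence gives $\inf J_0=0$. By (9), $\liminf P_n\log\hat f_n\ge P\log f_0$.

For $\epsilon>0$ and $K\ge1$,

$$\log\hat f_n\le\log\epsilon+\log\{1+(\hat f_n\wedge K)/\epsilon\}+\log^+(\hat f_n/K).$$

The middle term is bounded. Its variation is at most $2p_nK/\epsilon$, because $\hat f_n\wedge K=\{\sum_j(\pi_j\varphi_j\wedge K)\}\wedge K$. Apply Lemma 1 to this term and (5) to the last, and then let $K\to\infty$. This gives

$$\liminf P\log\{(\hat f_n+\epsilon)/f_0\}\ge0 .$$

On the other hand, the inequality $\log y\le2(\sqrt y-1)$, used with $y=(\hat f_n+\epsilon)/(f_0+\epsilon)$, gives

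$$P\log\frac{\hat f_n+\epsilon}{f_0}\le-\int\Big(\sqrt{\hat f_n}-\sqrt{f_0}\Big)^2+2P\sqrt{\frac{\epsilon}{f_0+\epsilon}}+P\log\Big(1+\frac\epsilon{f_0}\Big).$$

The last two terms vanish as $\epsilon\to0$, by dominated convergence. So $\hat f_n\to f_0$ in Hellinger distance, and hence in $L^1$.

**Step 3. Proof of part 2.** Let $s_n=\underline\sigma$, and let $A_n$ be the set of fitted means. Since $\bar\sigma\le s_n/c_n$,

$$-\log\hat f_n(x)\ge\log(\sqrt{2\pi}s_n)+\frac{c_n^2d(x,A_n)^2}{2s_n^2}.\tag{10}$$

By (3), $s_n^2\ge\kappa_n$. By (9) and (10), $s_n$ is bounded above. We can write $\hat f_n=H_n*\phi_{s_n}$ for a probability distribution $H_n$. Every subsequence has a further subsequence along which $s_n\to s\in(0,\infty)$ and $H_n$ converges vaguely to a measure $H$ of mass at most one. Along it, $\hat f_n\to f_*=H*\phi_s$ locally uniformly.

Fix a large $T$, and add $m_n$ equally spaced points of $[-T,T]$ to $A_n$. Lemma 4 gives

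$$c_n^2P_n[d(x,A_n)^21_{|x|>T}]\ge c_n^2Q_n(p_n+m_n)-\frac{T^2}{m_n^2}\ge2\kappa_n-\kappa_n'-\frac{T^2}{m_n^2}\to\kappa .$$

Use (10) outside $[-T,T]$ and uniform convergence inside. This yields

$$\liminf R_n(\hat G_n)\ge-\int_{-T}^Tf_0\log f_*+P(|X_1|>T)\log(\sqrt{2\pi}s)+\frac\kappa{2s^2},$$

where the first term is $+\infty$ if $H=0$. As $f_*$ is bounded, we may let $T\to\infty$. Comparison with (9) gives $J_\kappa(H,s)\le\inf J_\kappa$. The measure $H$ must have mass one, since normalizing it would otherwise produce a value below the infimum. So $(H,s)$ is a minimizer, and Scheffé's lemma gives $\|\hat f_n-f_*\|\to0$.

Suppose that $f_*=f_0$, and increase $s$ to $s'$. Convolution does not increase Kullback–Leibler divergence. So the first term of (2) becomes at most $\int\phi_s\log(\phi_s/\phi_{s'})=O((s'-s)^2)$, while the second decreases linearly. This contradicts minimality.

Finally, $\kappa\mapsto\inf J_\kappa$ is finite and concave, and each minimizer supplies the supergradient $1/(2s^2)$. Hence $s$ is unique outside a countable set of $\kappa$. For a given $s$, strict concavity of the logarithm forces two minimizing densities to agree $F$-almost everywhere. Being analytic, they then agree everywhere.

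**Step 4. Proof of part 3.** In (8), take $H$ to be the point mass at $0$ and $s^2=\kappa_n$. Apply part 2 of Lemma 1 to the functions $\log\{(1-\epsilon)\phi_1(x/s)+\epsilon\omega(x/s)\}$, and let $\epsilon\to0$. This gives

$$R_n(\hat G_n)\le\tfrac12\log(2\pi\kappa_n)+\tfrac12+o(1).$$

Now add $0$ to $A_n$. Inequality (10) remains true; let $e_n(x)\ge0$ be the difference between its two sides. By Lemma 4,

$$c_n^2P_nd(x,A_n)^2\ge2\kappa_n-\kappa_n'\sim\kappa_n .$$

With $u_n=(2\kappa_n-\kappa_n')/s_n^2$, the two bounds on $R_n(\hat G_n)$ give

$$\tfrac12(u_n-1-\log u_n)+P_ne_n\le o(1).$$

Hence $s_n^2\sim\kappa_n$ and $P_ne_n\to0$. In particular, $e_n(x_n)\to0$ for some bounded sequence $x_n$. Since $d(x_n,A_n)\le|x_n|$ and $s_n\to\infty$, this means that

$$\sum_j\pi_j\frac{s_n}{\sigma_j}\exp\Big\{-\frac{(x_n-\theta_j)^2}{2\sigma_j^2}\Big\}\to1 .$$

Each factor multiplying $\pi_j$ is at most one. So all but $o(1)$ of the weight lies on components with $\sigma_j/s_n=1+o(1)$ and $\theta_j/s_n=o(1)$. Part 3 follows. □

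For power tails, the three regimes can be read off from $p_n$ and $c_n$.

**Theorem 3.** *Let $f_0$ be bounded, with power tails of index $\alpha\in(0,2)$. Let the nonrandom sequences $p_n,c_n$ satisfy (1) and $p_n/\log^2n\to\infty$. With $\Theta$ as in Lemma 5, put*

$$\xi_n=\Theta\,c_n^2\,n^{2/\alpha-1}p_n^{-2/\alpha-1}.$$

*Almost surely, the following hold.*

1. *$\|\hat f_n-f_0\|\to0$ if and only if $\xi_n\to0$.*
2. *If $\xi_n\to\kappa\in(0,\infty)$, the conclusions of part 2 of Theorem 2 hold.*
3. *If $\xi_n\to\infty$, then $\|\hat f_n-\varphi(\cdot\,;0,\xi_n)\|\to0$.*

*Proof.* By (1), $\log^*(1/c_n)\le\log^*n+1$ for large $n$, so we may take $m_n=2\log^*n$. Lemma 5 gives $\kappa_n\sim\kappa_n'\sim\xi_n$ almost surely, and Theorem 2 applies. If $\xi_n\not\to0$, apply it along a subsequence on which $\xi_n$ has a limit in $(0,\infty]$. □

For fixed $c$ and under (1), consistency is thus equivalent to $p_n/n^{(2-\alpha)/(2+\alpha)}\to\infty$. The condition $p_n/\log^2n\to\infty$ is not needed for this conclusion, because (3) and Lemma 5 give $\underline\sigma\to\infty$ along any subsequence with $p_n\le\log^3n$. For Cauchy data and $p_n\sim\lambda n^{1/3}$, the fit converges almost surely to a nonrandom density other than $f_0$, for all but countably many $\lambda$.

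We now answer the first question for a whole moment class, with no regularity assumption on the tails and no lower bound on $p_n$.

**Theorem 4.** *Let $0<\alpha<2$, let the nonrandom sequences $p_n,c_n$ satisfy (1), and put $r_n=p_n-\log^*n$. Then $\|\hat f_n-f_0\|\to0$ almost surely for every bounded density with $E|X_1|^\alpha<\infty$ if and only if*

$$r_n\to\infty\quad\text{and}\quad c_n=O\big(r_n^{1/\alpha+1/2}\,n^{1/2-1/\alpha}\big).\tag{11}$$

*If (11) fails, there is such a density for which, almost surely, no sequence of local maximizers has fitted distributions converging weakly to $F$.*

*Proof.* The second condition in (11) says that $c_n^2q_n(r_n)$ is bounded. Step 1 proves sufficiency, and Steps 2–4 prove necessity.

**Step 1. Sufficiency.** Put $k_n=\lfloor r_n/2\rfloor$ and $m_n=p_n-k_n$. Then $m_n-\log^*(1/c_n)\to\infty$. By Theorem 2, it is enough to show that $Q_n(k_n)=o(q_n(k_n))$ almost surely.

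Given $\epsilon>0$, choose $T_0$ with $E[|X_1|^\alpha1_{|X_1|>T_0}]<\epsilon$. For large $n$, the observations outside $[-T_0,T_0]$ satisfy the hypothesis of part 2 of Lemma 4 with $B=\epsilon n$, for every $T$. Take $h=\lfloor k_n/5\rfloor$ and $T=(\epsilon n/h)^{1/\alpha}$. At most $h$ of these observations lie outside $[-T,T]$, and we give each its own centre. Add the $2h+1$ centres of Lemma 4 and $h$ equally spaced centres in $[-T_0,T_0]$. Then

$$Q_n(k_n)\le C_\alpha\epsilon T^{2-\alpha}/h^2+T_0^2/h^2\le\{C\epsilon^{2/\alpha}+o(1)\}\,q_n(k_n),$$

because $k_n=o(n)$. Now let $\epsilon\to0$.

**Step 2. A consistent fit has many components of bounded size.** Fix $\gamma\in(\alpha,2)$. In this step and the next, $f_0$ is any density of the class with $f_0(x)\ge a(1+|x|)^{-1-\gamma}$ for some $a>0$. Work on $\Omega_0$, and suppose that the fitted distributions of some sequence of local maximizers converge weakly to $F$.

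Call $\tau_j=|\theta_j|+\sigma_j$ the size of a component, and order the components by increasing size. Considering separately $\sigma_j\ge\tau_j/2$ and $|\theta_j|>\tau_j/2$, we find that

$$\varphi_j(x)\le1/\tau_j\quad\text{for }|x|\le\tau_j/4.\tag{12}$$

Also, (3) and the inequality $x^2\le2(x-\theta_k)^2+2\theta_k^2$ give

$$\sum_{k\le j}P_n[w_kx^2]\le4\tau_j^2.\tag{13}$$

Let $t_0\ge2$ be a sufficiently large constant. By (12) and weak convergence, the components of size at most $t_0$ eventually carry weight at least $1/2$. In particular,

$$c_n\bar\sigma\le\underline\sigma\le t_0.\tag{14}$$

For each fixed $t\ge t_0$, there is eventually a component with size in $(t,t^7]$. Otherwise, by (12), the fit would give the set $t^2<|x|\le2t^2$ mass at most

$$2e^{-(t-1)^2/2}+2t^{-5}<t^{-4}/2,$$

whereas $F$ gives it mass at least $t^{-4}$. Fix an integer $i\ge1$, and let $J$ be the number of components of size at most $t_0^{7^i}$. Then $J\ge i$ and $\tau_J>t_0$ for large $n$.

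**Step 3. Consecutive sizes cannot be too far apart.** Constants in this step do not depend on $i$. Let $j\ge J$ with $\tau_j\le\log n$. Put $D=3/(2-\gamma)$ and $t=\tau_j^D$. By Lemma 1 and the lower bound on $f_0$, if $t_0$ was chosen large enough,

$$P_n[x^21_{|x|\le t}]\ge t^{2-\gamma}/C=\tau_j^3/C>8\tau_j^2 .$$

In view of (13), some observation $x\in[-t,t]$ has $\sum_{k\le j}w_k(x)<1/2$. So a $(j+1)$th component exists.

One of the first $j$ components has weight at least $1/(2j)$. By (4), its standard deviation lies in $[j^{-3/2}/C,\,t]$, and its mean is within $2t$ of $x$. Hence

$$\sum_{k>j}\pi_k\varphi_k(x)>\sum_{k\le j}\pi_k\varphi_k(x)\ge\exp(-Cj^3t^2).$$

By (12), either $\tau_{j+1}<4t$ or the left side is at most $1/\tau_{j+1}$. In both cases $\log\tau_{j+1}\le Cj^3\tau_j^{2D}$. For a sufficiently large constant $B$, the numbers $z_j=B\log(j\tau_j)$ therefore satisfy $z_{j+1}\le e^{z_j}$.

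Let $j_n$ be the number of components of size at most $\log n$. Then $z_{j_n+1}\ge\log\log n$. Also $z_J\le B(\log J+7^J\log t_0)$, so $\log^*z_J\le\log^*J+C$. Iterating the recursion from $J$ to $j_n$ gives

$$j_n-\log^*n\ge J-\log^*J-C .$$

Since $J\ge i$ and $i$ is arbitrary, $j_n-\log^*n\to\infty$. Thus $r_n\to\infty$. When $r_n\not\to\infty$, the density proportional to $(1+|x|)^{-1-\gamma}$ is therefore the required counterexample.

It also follows that eventually at most $r_n$ components have size greater than $\log n$. Take their means and $0$ as centres. Then (3) and (13) give $Q_n(2r_n)\le\bar\sigma^2+4\log^2n$. If $r_n\ge\log^*n$, then $p_n\le2r_n$, and (3) gives the same bound without the last term. By (14),

$$Q_n(2r_n)\le t_0^2/c_n^2+4\log^2n\cdot1\{r_n<\log^*n\}\quad\text{for large }n.\tag{15}$$

**Step 4. A density that violates (15).** Suppose that $r_n\to\infty$ but $c_n^2q_n(r_n)$ is unbounded. Put $b_k=2^{-8-2k/\alpha}$. Choose $n_1<n_2<\cdots$ so that, with $n=n_k$ and $r=r_{n_k}$,

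$$r\ge k,\qquad 32r/n\le2^{-k-1},\qquad b_k\log n\ge1,\qquad b_kc_n^2q_n(r)\ge k .$$

Let $f_0$ give weight $32r/n$ to the uniform law on $[0,T_k]$, where $T_k=(2^{-k}n/r)^{1/\alpha}\ge1$, for each $k$. Give the remaining weight, which is at least $1/2$, to the density proportional to $(1+|x|)^{-1-\gamma}$. Then $f_0$ is bounded. Its $\alpha$th moment is finite, since the $k$th uniform law contributes at most $32\cdot2^{-k}$.

Cut $[0,T_k]$ into $8r$ equal cells and retain every second one. Each cell has probability at least $4/n$. The probability that at least $r$ of the $4r$ retained cells contain none of $X_1,\dots,X_n$ is at most $2^{4r}e^{-4r}\le e^{-k}$. So almost surely, for large $k$, there are $3r$ observations at mutual distances at least $T_k/(8r)$.

Any $2r$ centres leave at least $r$ of these observations at distance $T_k/(16r)$ or more. Hence

$$Q_n(2r)\ge\frac{T_k^2}{256\,nr}=b_kq_n(r).$$

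The right side is at least $k/c_n^2$. If $r<\log^*n$, it is also at least $n^{2/\alpha-1-o(1)}$. This contradicts (15) for large $k$, so no sequence of local maximizers is weakly consistent for this $f_0$. □

## 4. Discussion.

The second term of (2) has the form of the inverse-variance penalties used by Ciuperca, Ridolfi and Idier (2003) and by Chen, Tan and Zhang (2008). There the statistician chooses the weight and makes it asymptotically negligible. Under a ratio constraint, the weight is set by the remote observations. With finite variance, $Q_n(k_n)\to0$ whenever $k_n\to\infty$, so the effect does not appear.

The sequence $c_n=\exp(-k\log^2n)$ of Tan, Chen and Zhang satisfies the second condition in (11) for every $\alpha$. It is therefore strongly consistent for all bounded densities with some positive moment, provided that $p_n-\log^*n\to\infty$ and $p_n=o(n/\log^5n)$. By Theorem 4, no polynomially decreasing $c_n$ has this property when $p_n\le n^{1-\epsilon}$.

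The constraint can also be chosen from the data. If $3\log^*n\le p_n=o(n/\log^4n)$, take

$$c_n=\min\big[1,\{Q_n(\lfloor p_n/2\rfloor)\log n\}^{-1/2}\big].$$

The moment assumption gives $\log(1/c_n)=O(\log n)$ almost surely, so Theorem 2 yields strong consistency on the same class.

We do not claim that the logarithmic factors in (1) are sharp, and we have no closed form for $\Theta$. Lemmas 1, 4 and 5 use the ordering of the line, so the corresponding questions for multivariate eigenvalue-ratio constraints are not settled here.
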